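# THE MAXIMAL SPECTRAL ANGLE OF n×n NONNEGATIVE MATRICES WITH REAL EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal angle between the 5×5 positive semidefinite and nonnegative cones was found by maximizing a function of the eigenvalues of a nonnegative matrix. We find the exact maximum of this function, in every order, over all nonnegative matrices with real eigenvalues, symmetric or not. It equals the maximal angle between the two cones for $n\le5$ and is strictly larger for every $n\ge6$. The extremal matrices come from a realization theorem. Suppose that a real list has sum zero and that, apart from one positive entry, no entry exceeds half the modulus of any negative entry. Then the list is the spectrum of a nonnegative matrix if and only if its sum of cubes is nonnegative.

**Key words.** Maximal angle, Nonnegative matrices, Inverse eigenvalue problem, Strongly regular graphs.

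**AMS subject classifications.** 15B48, 15A29, 90C30.

## 1. Introduction.

Let $\gamma_n$ be the maximal angle between an $n\times n$ positive semidefinite matrix and an $n\times n$ symmetric nonnegative matrix. Goldberg and Shaked-Monderer [5] reduced its computation to an eigenvalue problem. Write $s^+$ and $s^-$ for the sums of the squares of the positive and of the negative eigenvalues of a matrix. Then $\gamma_n$ is the largest value of the *spectral angle*
$$\arccos\Big(-\sqrt{s^-/(s^++s^-)}\Big)$$
among nonzero symmetric nonnegative matrices. They proved that $\gamma_n=3\pi/4$ for $2\le n\le4$, and found graphs with $s^-/s^+=(\frac12+o(1))n^{1/4}$. S. Zhang [13], using a triangle counting argument that he credits to Räty, Sudakov and Tomon, proved $s^-/s^+\le2n^{1/4}$ for all graphs.

Q. Zhang [12] proved that $\gamma_5=\arccos\big(-\frac12(1+1/\sqrt5)\big)$ by optimizing over Spector's description [11] of the trace zero spectra. The constraints active at the optimum say that the eigenvalues and their cubes have nonnegative sums. Neither requires symmetry. It is therefore natural to ask how far one can go with eigenvalue conditions that hold for all nonnegative matrices.

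We answer this question in every order. Let $\beta_n$ be the supremum of the spectral angle over all $n\times n$ nonnegative matrices whose eigenvalues are real and not all zero. We determine $\beta_n$ exactly (Theorem 4.3). The two trace inequalities already give its value, so no further condition valid for all nonnegative matrices can improve the bound $\gamma_n\le\beta_n$. The largest ratio $s^-/s^+$ is $(3^{3/4}/4+o(1))n^{1/4}$. We then prove that $\gamma_n=\beta_n$ if and only if $n\le5$ (Theorem 4.4). Thus five is the last order that such conditions can settle.

The main work is to construct nonnegative matrices with the optimal spectra. The nonnegative inverse eigenvalue problem has been solved for trace zero lists of length five [9], and for lists whose non-Perron entries have nonpositive real parts [10]. Our lists have arbitrary length, and most of their entries are positive. The theorems in [2, 8] append zeros, which changes the order, and the compensation criteria of [1] cannot produce $s^->s^+$ (Remark 3.4). We therefore prove a realization criterion, Theorem 3.1, which to our knowledge is new. Our construction uses nonnegative Hessenberg matrices, as do those in [8, 10].

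Section 2 collects notation and known facts. Section 3 proves the realization theorem. Section 4 computes $\beta_n$ and compares it with $\gamma_n$. Section 5 contains concluding remarks.

## 2. Preliminaries.

Throughout, $n\ge2$. For a real list $\lambda=(\lambda_1,\dots,\lambda_n)$, put
$$s_k=\sum_i\lambda_i^k,\qquad s^+=\sum_{\lambda_i>0}\lambda_i^2,\qquad s^-=\sum_{\lambda_i<0}\lambda_i^2 .$$
We write $a^{[m]}$ for $m$ copies of $a$. The list is *realizable* if it is the spectrum of an $n\times n$ entrywise nonnegative matrix. We use two known results.

**PROPOSITION 2.1** ([5, Section 2]). *The maximum of $s^-/s^+$ over the spectra of nonzero symmetric nonnegative $n\times n$ matrices is attained and equals $\cot^2\gamma_n$.*

**PROPOSITION 2.2** (Krein condition; see [3]). *If a connected strongly regular graph has distinct eigenvalues $k>r>0>s$, then $(s+1)(k+s+2rs)\le(k+s)(r+1)^2$.*

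Consider the program
$$(P_n)\qquad \max\ \frac{s^-}{s^+}\quad\text{subject to}\quad s_1\ge0,\quad s_3\ge0,\quad \lambda\in\mathbb R^n\setminus\{0\}.$$
Its value $R_n$ is attained, by homogeneity and compactness. It is nondecreasing in $n$, since zeros can be appended. Every nonzero realizable list is feasible, so
$$\cot^2\gamma_n\le\cot^2\beta_n\le R_n. \tag{2.1}$$

For $1\le m\le n-2$, take one entry $m^{1/3}$, $m$ entries $-1$, and $n-1-m$ equal entries that make the sum zero. This list is feasible. Hence
$$\frac1{R_n}\le\psi(n,m):=m^{-1/3}+\frac{(m-m^{1/3})^2}{m(n-1-m)}. \tag{2.2}$$

A *chain* is a sequence of monic polynomials $F_0,\dots,F_n$, with $\deg F_k=k$, such that each $xF_{k-1}-F_k$ is a nonnegative combination of $F_0,\dots,F_{k-1}$.

**LEMMA 2.3.** *The last member of a chain is the characteristic polynomial of a nonnegative matrix.*

*Proof.* Multiplication by $x$ on $\mathbb R[x]/(F_n)$ has characteristic polynomial $F_n$. Its matrix in the basis $F_0,\dots,F_{n-1}$ is nonnegative. $\square$

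## 3. A realization theorem for trace zero lists.

**THEOREM 3.1.** *Let $\rho>0$, $t_1\ge\dots\ge t_q>0$ and $t_q/2\ge r_1\ge\dots\ge r_p\ge0$, where $p\ge0$ and $q\ge1$. Suppose that*
$$\lambda=(\rho,r_1,\dots,r_p,-t_1,\dots,-t_q)$$
*has $s_1=0$. Then $\lambda$ is realizable if and only if $s_3\ge0$.*

We insert the entries other than $\rho$ one or two at a time. At each stage we carry two auxiliary eigenvalues, chosen to make the first and third power sums vanish.

For a real list $\Lambda$, define
$$E=-s_1(\Lambda),\qquad \Delta=-\tfrac13\big(s_3(\Lambda)+E^3\big).$$
When $E>0$, also define
$$D=\Delta/E,\qquad g=\prod_{a\in\Lambda}(x-a),\qquad h=(x-E)g,\qquad f=xh-Dg .$$
The auxiliary eigenvalues are the roots of $f/g=x^2-Ex-D$. We call $\Lambda$ *good* if $E>0$, $\Delta\ge0$, and there is a chain ending in $f$ such that $g$ and $h$ are nonnegative combinations of its members.

Let primes refer to the list $(\Lambda,a)$. Then
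$$E'=E-a,\qquad \Delta'=\Delta+aEE'. \tag{3.1}$$
If $E,E'>0$, direct expansion gives
$$g'=h+E'g,\qquad h'=xh+aE'g=f+\frac{\Delta'}{E}g,\qquad f'=xf-\frac{a\Delta'}{EE'}h. \tag{3.2}$$

Let stars refer to $(\Lambda,r,-t)$, where $0<r<t$ and $E>0$. Put $\delta=t-r$. Applying (3.1) twice gives
$$E^*=E+\delta,\qquad \Delta^*=\Delta-\delta(E+t)(E-r). \tag{3.3}$$
With $\alpha=D-rt-\delta E^*$, expansion of $g^*=(x^2+\delta x-rt)g$ gives
$$\begin{aligned}
g^*&=f+E^*(h+Eg)+(D-rt)g,\\
h^*&=xf+\alpha h+\Delta^*g,\\
f^*&=x(xf+\alpha h)-D^*\big(f+(D-rt)g\big).
\end{aligned} \tag{3.4}$$

**LEMMA 3.2.** *Let $\Lambda$ be good.*

(a) *If $0<r<E$, then $(\Lambda,r)$ is good and $D'\ge D+rE$.*

(b) *If $0<r<t$, $\Delta^*\ge0$ and $rt\le D\le t(E+t)$, then $(\Lambda,r,-t)$ is good.*

(c) *Suppose that $t>0$ and $D\le t(E+t)$. Let $\widetilde\Lambda$ be obtained by appending $-t$ and any number of further negative entries. Then $(\widetilde E,\widetilde\Lambda)$ is realizable, where $\widetilde E=-s_1(\widetilde\Lambda)$.*

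*Proof.* (a) By (3.1) and (3.2), we can append $f'$ to the chain, and $g',h'$ are nonnegative combinations of its members. Also $D'=\Delta/E'+rE\ge D+rE$.

(b) If $\alpha\le0$, append $xf+\alpha h$ and then $f^*$. All requirements follow from (3.4).

If $\alpha>0$, append $xf$ and then $f^*$. The requirements on $g^*$ and $h^*$ again follow from (3.4). Since $xh=f+Dg$, we have
$$x^2f-f^*=(D^*-\alpha)f+bg,\qquad b=D^*(D-rt)-\alpha D .$$
Using $\Delta^*=\alpha E+rtE^*$, we can factor $b$:
$$b=\frac{\delta}{E^*}\big(t(E+t)-D\big)\big(D-rt+rE^*\big)\ge0 .$$
Consequently $\alpha D\le D^*(D-rt)\le D^*D$. As $D>0$, this gives $D^*-\alpha\ge0$, so the extended sequence is a chain.

(c) For $a=-t$, (3.2) gives $h'=f-(t(E+t)-D)g$. We may therefore replace the last member $f$ by $h'$. The polynomial $g'=h+E'g$ is a nonnegative combination of the earlier members.

For a further negative entry $a$, we have $h''=xh'+aE''g'$ and $g''=h'+E''g'$. So $h''$ can be appended, and $g''$ is a nonnegative combination of earlier members. Repeating this step gives a chain ending in $\widetilde h$. Now apply Lemma 2.3. $\square$

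*Proof of Theorem 3.1.* Necessity holds because $s_3$ is the trace of the cube of a realizing matrix. For sufficiency, we may assume that all $r_i>0$, since zeros can be added by a direct sum.

Start with $\Lambda=(-t_1)$. Here $E=t_1$ and $\Delta=0$, and the chain $1,\ x,\ x^2-t_1^2,\ x(x^2-t_1^2)$ shows that $\Lambda$ is good. While unused entries of both signs remain, let $r$ be the first unused $r_i$ and $t$ the first unused $t_j$. Compute $\Delta^*$ from (3.3).

- If $\Delta^*\le0$, append $r$.
- If $\Delta^*>0$, append $r$ and $-t$.

We claim that after every step $\Lambda$ is good, $\Delta>0$, and
$$D\le t(E+t)\quad\text{for the first unused }t,\text{ if there is one.} \tag{3.5}$$
Inequality (3.5) also holds at the start.

*Case 1: $\Delta^*\le0$.* We have $E>r$. This is clear at the start, and afterwards it follows from (3.3) and $\Delta>0$. Lemma 3.2(a) applies and gives $\Delta'>0$. By (3.1), $\Delta'-tE'(E'+t)=\Delta^*\le0$, which is (3.5) for the new list.

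*Case 2: $\Delta^*>0$.* By (3.1) and (3.5),
$$\Delta^*=\Delta-tE(E+t)+r(E+t)E^*\le r(E^*+r)E^*.$$
Since $r<t_q$, (3.5) holds for the new list. To apply Lemma 3.2(b), it remains to show that $D\ge rt$.

If $E\ge2r$, then (3.3) and $\delta\ge t/2$ give
$$\Delta-rtE=\Delta^*+E^*(\delta E-rt)>0 .$$

Now suppose that $E<2r$. Scale so that $t=2$. All used $r_i$ then lie in $[r,1]$, all used $t_j$ are at least $2$, and $E<2$. Let $k$ be the number of used negative entries and $T=t_1+\dots+t_k$.

If $k=1$, all previous steps were as in Case 1. There was at least one, since $E<t_1$. Lemma 3.2(a) gives $D\ge r_1t_1\ge rt$.

If $k\ge2$, note that the used $r_i$ have sum $T-E$, so their cubes have sum at most $T-E$. To obtain $3\Delta\ge6rE$, it suffices to prove
$$\sum_{j=1}^k(t_j^3-t_j)\ge E^3+6rE-E. \tag{3.6}$$
For $k\ge3$, the left side is at least $18$, and the right side is at most $E^3+5E\le18$.

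For $k=2$, we have $T\ge4$ and $T-E>2$. Hence at least three $r_i$ have been used, so $3r\le T-E$. Together with $E<2r$, this gives $E<2T/5$. The right side of (3.6) is therefore at most
$$E^3+2E(T-E)\le\frac8{125}T^3+\frac{12}{25}T^2\le\frac{23}{125}T^3 .$$
The left side is at least $T^3/4-T\ge\frac3{16}T^3$, which is larger. This proves the claim.

When the process stops, there are two possibilities. If a negative entry is unused, then all $r_i$ have been used, and (3.5) and Lemma 3.2(c) realize $\lambda$.

Otherwise, append the unused $r_i$. Throughout this, $E\ge\rho>0$, so each of them strictly increases $\Delta$ by (3.1). The final value is $\Delta=-s_3(\lambda)/3\le0$. Hence no step was made and no $r_i$ was unused. Then $\lambda=(t_1,-t_1)$, which is realizable. $\square$

**EXAMPLE 3.3.** For $\lambda=(5,1,1,1,-4,-4)$, the construction gives
$$\begin{pmatrix}
0&1&0&0&0&0\\
16&0&1&0&0&0\\
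0&0&0&1&0&0\\
0&0&1&0&1&0\\
36&9&0&3&0&1\\
720&180&60&0&10&0
\end{pmatrix}.$$
The characteristic polynomial is $x^6-30x^4+165x^2-216x+80=(x-5)(x-1)^3(x+4)^2$. Here $s^-/s^+=8/7$.

**REMARK 3.4.** The lists in [1] are built from zeros by taking unions and by raising the Perron entry by $\varepsilon$, possibly changing one other entry by $\pm\varepsilon$. The Perron entry dominates the others in modulus, so these operations preserve $s^+-s^-=\sum\lambda_i|\lambda_i|\ge0$. They cannot produce a spectral angle above $3\pi/4$.

## 4. The maximal spectral angle.

We first solve $(P_n)$ with Lagrange multipliers, the tool used for $n=5$ in [12].

**LEMMA 4.1.** *If $R_n>1$, then $n\ge5$, and every maximizer of $(P_n)$ is, up to order, of the form*
$$(\rho,\ r^{[p]},\ (-t)^{[q]}),\qquad 0<r<t<\rho,\qquad s_1=s_3=0 .$$

*Proof.* Write $R=R_n$. A maximizer also maximizes the $C^1$ function $s^--Rs^+$ over the feasible set. Both constraint functions have positive derivative in the direction $(1,\dots,1)$, so the Karush–Kuhn–Tucker conditions hold. Thus there are $\mu,\nu\ge0$ with $\mu s_1=\nu s_3=0$ such that
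$$\nu y^2-2Ry+\mu=0\ \text{ for each entry }y\ge0,\qquad \nu y^2-2y+\mu=0\ \text{ for each entry }-y\le0 .$$

Entries of both signs occur, so $\mu$ and $\nu$ are not both zero. If $\nu=0$, then $s_1=0$, the positive entries equal $\mu/(2R)$, and the negative entries equal $-\mu/2$. This gives $s_3<0$. If $\mu=0$, then $s_3=0$ and the nonzero entries are $2R/\nu$ and $-2/\nu$. This gives $s_1<0$. Hence $\mu,\nu>0$, $s_1=s_3=0$, and no entry is zero.

Let $r\le\rho$ be the roots of the first quadratic and $\tau\le t$ those of the second. The two pairs have equal products and the first has the larger sum. Therefore $0<r<\tau\le t<\rho$. Since $s_1=s_3=0$, both $r$ and $\rho$ occur.

There are at least two negative entries, because otherwise $s_3=0$ would give $(s^-)^{3/2}\le(s^+)^{3/2}$. So $n\ge4$. If $n=4$ and $\lambda_1=\rho$, then $s_1=0$ gives $s_3=3(\rho+\lambda_2)(\rho+\lambda_3)(\rho+\lambda_4)>0$. Hence $n\ge5$.

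The Hessian of the Lagrangian $s^--Rs^++\mu s_1+\nu s_3/3$ is diagonal. At the entries $\rho,\ r,\ -\tau,\ -t$ its values are, respectively,
$$\nu(\rho-r),\quad-\nu(\rho-r),\quad\nu(t-\tau),\quad-\nu(t-\tau).$$
The constraint gradients are independent. So the Hessian is negative semidefinite on the vectors $z$ with $\sum z_i=\sum\lambda_i^2z_i=0$. Taking $z=e_i-e_j$ shows that $\rho$ occurs once, and that $-\tau$ occurs at most once if $\tau<t$.

Suppose that $\tau<t$ and that $-\tau$ occurs. Let $p,q\ge1$ be the multiplicities of $r$ and $-t$. Give $z$ the values $1,\,-1/p,\,B,\,-B/q$ at the entries $\rho,\,r,\,-\tau,\,-t$, where $B=(\rho^2-r^2)/(t^2-\tau^2)$. Then $z$ satisfies both linear conditions, and the Hessian form equals
$$\nu(\rho-r)(1-1/p)+\nu(t-\tau)B^2(1-1/q).$$
This is positive because $p+q=n-2\ge3$, a contradiction. $\square$

Normalize $t=1$ and write $p=n-1-q$. The equations $s_1=s_3=0$ and the inequalities $0<r<\rho$ become
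$$\rho=q-pr,\qquad (q-pr)^3+pr^3=q,\qquad 0<r<\frac q{p+1}. \tag{4.1}$$
On this interval, $(q-pr)^3+pr^3$ decreases strictly from $q^3$ to $q^3/(p+1)^2$. Thus (4.1) has a solution exactly when $2\le q\le p$, and the solution is unique. Eliminating $p$ or $q$ gives
$$p=\frac{\rho(\rho^2-1)}{r(1-r^2)},\qquad q=\frac{\rho(\rho^2-r^2)}{1-r^2},\qquad \frac{s^-}{s^+}=\frac{\rho+r}{1+r\rho}. \tag{4.2}$$

For $n=5$, only $q=2$ is possible. The solution is the normalized spectrum of the 5-cycle, with $r=(3-\sqrt5)/2$ and $s^-/s^+>1$. Hence $R_n>1$ for all $n\ge5$.

**LEMMA 4.2.** *For $n\ge5$, every maximizer of $(P_n)$ has $t\ge2r$.*

*Proof.* The case $n=5$ was just checked. Let $n\ge6$ and $t=1$, and suppose that $r>1/2$. By (4.2),
$$R_n<\frac{2\rho+1}{\rho+2},\qquad q>\frac{\rho(4\rho^2-1)}3. \tag{4.3}$$
Example 3.3 gives $R_n\ge8/7$. Hence $\rho>3/2$, $q\ge5$ and $n\ge2q+1\ge11$.

The list $(153,24^{[7]},(-107)^{[3]})$ has $s_1=0$, $s_3=3216$ and $s^-/s^+=34347/27441>5/4$. So $R_n>5/4$, and (4.3) gives $\rho>2$ and $q>5\rho$. Since $r(1-r^2)<2/5$, (4.2) gives $p>7\rho$. Thus $n-9>12\rho-8>6\rho+3$. By (2.2),
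$$\frac1{R_n}\le\psi(n,8)=\frac12+\frac9{2(n-9)}<\frac{\rho+2}{2\rho+1},$$
which contradicts (4.3). $\square$

**THEOREM 4.3.** *The supremum $\beta_n$ is attained, and $\cot^2\beta_n=R_n$. For $2\le n\le4$, $R_n=1$. For $n\ge5$,*
$$R_n=\max_{2\le q\le(n-1)/2}\ \frac{\rho+r}{1+r\rho},$$
*where $q$ is an integer and $(\rho,r)$ is the solution of (4.1) with $p=n-1-q$. As $n\to\infty$,*
$$R_n=\Big(\frac{3^{3/4}}4+o(1)\Big)n^{1/4}.$$

*Proof.* For $n\le4$, use Lemma 4.1 and the realizable list $(1,-1,0^{[n-2]})$. For $n\ge5$, the formula follows from Lemma 4.1, (4.1) and (4.2). Every maximizer is realizable by Lemma 4.2 and Theorem 3.1. So the second inequality in (2.1) is an equality.

Taking $m=\lfloor(n/3)^{3/4}\rfloor$ in (2.2) gives the asymptotic lower bound. For a maximizer with $t=1$, (4.2) gives $R_n<\min(\rho,1/r)$. Hence $\rho\to\infty$ and $r\to0$. Using (4.2) again, $n\sim\rho^3/r$ and $1/R_n\sim1/\rho+r$. The arithmetic–geometric mean inequality gives
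$$\frac1\rho+r\ge4\Big(\frac r{27\rho^3}\Big)^{1/4},$$
which is the matching upper bound. $\square$

In particular, $\beta_6=\arccos(-\sqrt{8/15})$, attained by the matrix in Example 3.3.

**THEOREM 4.4.** *We have $\gamma_n=\beta_n$ for $2\le n\le5$, and $\gamma_n<\beta_n$ for every $n\ge6$.*

*Proof.* The adjacency matrix of a single edge attains $\beta_n$ for $n\le4$, and that of the 5-cycle attains $\beta_5$.

Let $n\ge6$ and suppose that $\gamma_n=\beta_n$. By Proposition 2.1 and Theorem 4.3, some symmetric nonnegative $N$ has a maximizer $(\rho,r^{[p]},(-t)^{[q]})$ as its spectrum. Let $u\ge0$ be its unit Perron vector, and put $\Pi=(\rho-r)(\rho+t)$ and $c=t-r$. As in the standard treatment of graphs with three eigenvalues,
$$N^2+cN-rtI=\Pi uu^T. \tag{4.4}$$

Since $\operatorname{Tr}N=\operatorname{Tr}N^3=0$, the diagonal of $N$ vanishes, and $N_{ij}>0$ implies $(N^2)_{ij}=0$. For such $i,j$, (4.4) gives $cN_{ij}=\Pi u_iu_j$. Multiplying by $N_{ij}$ and summing over $j$ yields $c(N^2)_{ii}=\Pi\rho u_i^2$. The diagonal of (4.4) gives $(N^2)_{ii}=rt+\Pi u_i^2$. Hence $\Pi(\rho-c)u_i^2=crt$ for every $i$.

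It follows that $u$ is constant and that all positive entries of $N$ are equal. Rescale so that they equal $1$. Then $\Pi/n=c$. By (4.4), $N$ is the adjacency matrix of a connected triangle-free strongly regular graph. Its degree is $\rho=rt+c$, and nonadjacent vertices have $c$ common neighbors.

The numbers $r$ and $t$ are integers. Otherwise $r$ and $-t$ would be algebraic conjugates, so that $p=q$ and $\rho=qc$. Since $\rho<n-1=2q$, this forces $c=1$. Counting vertices at distance two then gives $\rho^2+1=n=2\rho+1$, so $n=5$.

Proposition 2.2 now reads $r(t-1)(t+1)\le r(t-1)(r+1)^2$. Together with Lemma 4.2, this gives
$$2r\le t\le r(r+2). \tag{4.5}$$
Substituting $\rho=rt+t-r$ into $n=\Pi/c$, and into (4.2) after rescaling, we obtain
$$n=(r+1)(r+2)t+r^3-3r+\frac{r^2(r^2-1)}{t-r},\qquad
\frac1{R_n}=\frac1{r+1}+\frac rt-\frac{r^2}{(r+1)t^2}.$$

If $r=1$, then $(n,1/R_n)$ is $(10,7/8)$ or $(16,7/9)$. Both contradict (2.2), since $\psi(10,2)<0.84$ and $\psi(16,4)<0.77$.

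Let $r\ge2$. By (4.5), $n-1-r^3\ge r(r+3)t$. Hence
$$\psi(n,r^3)\le\frac1r+\frac{(r^2-1)^2}{r^2(r+3)t}\le\frac1r+\frac{r^2-7/4}{(r+3)t},$$
and therefore
$$t\Big(\frac1{R_n}-\psi(n,r^3)\Big)\ge\frac{3r+7/4}{r+3}-\Big[\frac t{r(r+1)}+\frac{r^2}{(r+1)t}\Big].$$
The first term on the right is at least $31/20$. The bracket is convex in $t$. It equals $1$ at $t=r$ and $(r+4)/(r+2)\le3/2$ at $t=r(r+2)$. So the right side is positive, which contradicts (2.2). $\square$

## 5. Concluding remarks.

The value found in [12] remains the maximum when symmetry is replaced by the assumption of a real spectrum, and the corresponding statement fails in every larger order. We have not determined $\gamma_n$ for $n\ge6$. Our results show that an eigenvalue argument for its value must use a condition that fails for some nonsymmetric nonnegative matrix with real spectrum.

The real and the symmetric nonnegative inverse eigenvalue problems are known to differ [7], already in order five [4]; see [6] for a survey. Theorems 4.3 and 4.4 give a separating list in each order $n\ge6$, with trace zero and only three distinct entries.

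We do not know whether the factor $1/2$ in Theorem 3.1 can be raised to $1$. It cannot be raised beyond $1$. For $m\ge2$, the list $((m+1)^{[m]},(-m)^{[m+1]})$ has $s_1=0$ and $s_3>0$. A realizing matrix would have an irreducible diagonal block of trace zero, with simple eigenvalue $m+1$ and all other eigenvalues $-m$. This is impossible, because $m$ does not divide $m+1$.
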